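\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{{\bf E}}
\newcommand{\prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ub}{\overline{u}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{On the Equilibrium Amount of Experimentation When Reports Cannot Be Verified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
2020 Mathematics Subject Classification: 91A26, 62C10, 62L10.

\begin{abstract}
Many players face the same sequential decision problem, experiment in
private and talk in public. We show that in every Nash equilibrium their
total discounted amount of experimentation, net of the value of what they
keep secret, obeys a bound that does not depend on their number. This holds
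for a binary parameter under any form of public conversation, and for any
parameter of finite entropy if the players speak in turns. When nothing is
kept secret, the undiscounted amount grows at most logarithmically in time.
These orders of magnitude are tight. In Wald's testing problem, players who
speak in turns end up with exactly the cut-offs and the error probabilities
of a lone statistician.
\end{abstract}

Keywords: strategic experimentation, cheap talk, free riding, sequential testing.

\section{Introduction}

When many people face the same decision problem, an experiment run by one
of them is useful to all. A large group can therefore afford much more
experimentation than an individual. Whether it carries this experimentation
out is a matter of incentives. Each member prefers to leave the cost to the
others and, if reports cannot be checked, she can skip her experiment and
invent its outcome.

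Equilibria of such games are hard to compute. What is known comes mainly
from four lines of work: (i) Markov equilibria of specific bandit games with
public actions and outcomes, as in Bolton and Harris (1999) and in Keller,
Rady and Cripps (2005), who find that a group often uses the risky arm no
more than one agent would; (ii) specific games with hidden effort and public
outcomes, where Bonatti and H\"orner (2011) reach a similar conclusion;
(iii) non-Markov equilibria with observed actions, which can sustain more
experimentation, as in Heidhues, Rady and Strack (2015), H\"orner, Klein and
Rady (2022), and Renault, Solan and Vieille (2025), who bound the number of
experiments of two players; (iv) general bounds on the total influence of
$N$ imperfectly observed players, which are of order $\sqrt N$, as in
Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky
(2000). Unverifiable information is also central to the design of committees
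(Persico (2004), Gershkov and Szentes (2009)).

We follow the \textit{a priori} approach of Rosenberg, Solan and Vieille
(2010). They measure experimentation in a stage by the expected reward that
the agent knowingly gives up. For rewards in $[0,1]$ and a discount factor
$\delta$, they prove that the expected total is at most $\delta/(1-\delta)$,
whatever the information structure. Their bound applies to each player in a
game with purely informational externalities (see Rosenberg, Solan and
Vieille (2009)). It gives $N\delta/(1-\delta)$ for $N$ players, and this
order is attained when actions are observed.

We show that the factor $N$ disappears when actions are hidden and reports
are public and unverifiable. With a binary parameter, in every Nash
equilibrium, the discounted amount of experimentation \emph{of the whole
group} exceeds the value of the information that its members withhold by at
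most $\delta/(1-\delta)$. With a general parameter and players who speak in
turns, the same holds up to a factor governed by the entropy of the
parameter. We make no stationarity, Markov or full-support assumption. Thus,
beyond a fixed budget, experimentation has to be paid for by secrecy. This
is a quantitative form of the tension that Grossman and Stiglitz (1980)
found in markets.

We then bound the undiscounted amount of experimentation, and give examples
showing that the bounds have the right order. Finally, we turn to Wald's
testing problem, where the answer is exact: a finite conversation in turns
changes no player's error probabilities, whatever the size of the group and
whatever the equilibrium. In particular, the encouragement effect of Bolton
and Harris (1999) is absent.

The proofs let each player fabricate her reports, and show that the sum of
the resulting losses is bounded. We borrow the factorization of transcripts,
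and its combination with the Hellinger affinity, from communication
complexity (Bar-Yossef, Jayram, Kumar and Sivakumar (2004)). Our use of
relative entropy is in the spirit of Gossner (2011). A static precursor is
the result of Mammen (1986) that, under dimensionality conditions, one out
of $N$ i.i.d.\ observations is worth $O(1/N)$. Here the data are strategic,
and the other players may punish a suspicious report in any way they like.

\section{Setup and Results}

A parameter $\theta$ is drawn from a measurable space $\Theta$ according to
a common prior. There are $N$ players. They have the same finite action set
$A$, the same measurable reward function $u:\Theta\times A\to[0,1]$, and the
same discount factor $\delta\in(0,1)$. We write
\[ H:=\frac{\delta}{1-\delta}. \]
Each stage $n\ge1$ has three steps.
\begin{itemize}
\item Each player $i$ privately chooses an action $a^i_n$, and gets the
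possibly unobserved reward $u(\theta,a^i_n)$.
\item Each player gets a private observation. It is drawn from an arbitrary
transition probability, which may depend on her identity, on $\theta$, on
her own actions and observations so far, and on past messages. The draws are
independent across players, given these data.
\item A conversation with a bounded number of rounds takes place. In each
round some players, designated by the past messages, simultaneously send
public messages from a finite set. Messages are costless and need not be true.
\end{itemize}
We say that the players \emph{speak in turns} if every round has one
speaker. Player $i$ maximizes $\E[\sum_n\delta^{n-1}u(\theta,a^i_n)]$. An
\emph{equilibrium} is any Nash equilibrium, possibly mixed.

For a belief $p$ over $\Theta$, let $u(p,a)$ be the expected reward of $a$,
and let $\ub(p):=\max_a u(p,a)$. Fix an equilibrium. Let $h_n$ be the list
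of messages sent before stage $n$, let $p_n$ be the conditional law of
$\theta$ given $h_n$, and let $b_n=b(p_n)$ be an action that is optimal at
$p_n$.\footnote{When $\Theta=\{0,1\}$ we identify a belief with the
probability of $1$, and we break ties in favor of the largest
$u(1,a)-u(0,a)$.} Let $q^i_n$ be the belief of player $i$ when she acts in
stage $n$. Her \emph{amount of experimentation} and her \emph{rent} in that
stage are
\[ \Delta^i_n:=\ub(q^i_n)-u(q^i_n,a^i_n),\qquad
   \rho^i_n:=\ub(q^i_n)-u(q^i_n,b_n). \]
The first quantity is that of Rosenberg, Solan and Vieille (2010). The
second is the current value of what she knows and has not disclosed. The
equilibrium is \emph{open} if all rents are zero a.s. This is the case, in
particular, if observations are reported truthfully as they arrive.

Finally, let $I_n$ be the mutual information between $\theta$ and $h_n$, in
nats, and let $I:=\lim_n I_n$. When $\Theta$ is countable, $I$ is at most
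the entropy of the prior, so that $I\le\ln|\Theta|$ for every $N$.

\begin{theorem}\label{main}
In every equilibrium,
\[ \E\left[\sum_{i=1}^N\sum_{n\ge1}\delta^{n-1}\Delta^i_n\right]\le
   \E\left[\sum_{i=1}^N\sum_{n\ge1}\delta^{n-1}\rho^i_n\right]
   +B\times\frac{\delta}{1-\delta}, \]
where one may take

(a) $B=1$, if $\Theta$ has two elements;

(b) $B=I+\sqrt{I/2}$, if the players speak in turns.
\end{theorem}

The rents cannot be left out: it is always an equilibrium for the players to
say nothing and to solve their problems separately. The next result concerns
the undiscounted sum.

\begin{theorem}\label{undiscounted}
In every open equilibrium, and for every $T\ge1$,
\[ \E\left[\sum_{i=1}^N\sum_{n=1}^T\Delta^i_n\right]\le
   \Big(B'+2|A|\ln\big(1+(1-\delta)T\big)\Big)\times\frac{\delta}{1-\delta}, \]
where $B'=10$ in case (a), and $B'=3+2I$ in case (b).
\end{theorem}

We next show that Theorem \ref{main} is tight up to a constant factor, and
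that some hypothesis such as (a) or (b) is needed. Denote by $D$ the
left-hand side in Theorem \ref{main}.

\begin{proposition}\label{examples}
Let $\delta\in(0,1)$.

(i) For every $N\ge1$ there is a game in which the players speak in turns,
with $|\Theta|=2^N$, and an open equilibrium with $I=N\ln2$ and $D\ge NH/8$.

(ii) For every $N\ge3$ there is a game with simultaneous messages, with
$|\Theta|=4$, and an open equilibrium with $D\ge(N-1)H/16$.

(iii) If actions were public, then for every $N\ge2$ there would be a game
with $|\Theta|=2$ and an open equilibrium with $D\ge(N-1)H/8$.
\end{proposition}

We do not know whether a bound independent of $N$ holds with three parameter
values and simultaneous messages.

For a single agent the undiscounted amount of experimentation is bounded in
$T$. For a group, the logarithm in Theorem \ref{undiscounted} cannot be removed.

\begin{proposition}\label{log example}
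There is an absolute constant $c>0$ with the following property. For every
$\delta\in(0,1)$ and every large enough $T$, there is a game with
$|\Theta|=2$ and $|A|=4$, and an open equilibrium, such that
$\E[\sum_i\sum_{n\le T}\Delta^i_n]\ge cH\ln T$.
\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}\label{proof main}

Fix $\theta$ and a list $h$ of rounds of messages. Run the strategy of player
$i$ alone, feeding her the messages that $h$ attributes to the others. Let
$Q_i(\cdot\mid\theta,h)$ be the law of her next message, conditional on her
earlier messages being those of $h$. (If this event is null, take any law.)
The list $h$ occurs in the game if and only if every player, so fed,
produces her own part of it. Given $\theta$, these $N$ events are
independent. Hence, given $\theta$, the conversation evolves as if each
speaker $i$ drew her message independently from $Q_i(\cdot\mid\theta,h)$.
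The kernel $Q_i$ depends only on the strategy of player $i$.

Fix a stage $n$, a value $h^*$ of $h_n$ of positive probability, and
$\ell\ge1$. Let $p$ be the public belief at $h^*$. Let $h$ range over the
finitely many continuations of $h^*$ by $\ell$ stages, and let $q=q(h)$ be
the public belief at $h$. Denote by $f_i(\theta,h)$ the product of the
probabilities that $Q_i$ assigns to the messages of player $i$ after $h^*$.
Write $P$ and $E$ for the equilibrium probability and expectation given
$h^*$. Then
\begin{equation}\label{product}
P(h\mid\theta)=\prod_{i=1}^N f_i(\theta,h).
\end{equation}

In each of the two cases we define, for every player $i$, a deviation that
starts at $h^*$, plays $b_n$ in stage $n$, and does not depend on $\ell$.
Let $\varphi_i$ be the expected reward that it yields in stage $n+\ell$,
given $h^*$, and set
\[ K:=\sum_{i=1}^N\big(E[\ub(q)]-\varphi_i\big). \]
Let $K_{n,\ell}$ be the expectation of $K$ over $h^*$. In any stage $m$, the
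expected equilibrium reward of player $i$ is
$\E[\ub(p_m)+\rho^i_m-\Delta^i_m]$. Since no deviation is profitable,
\begin{equation}\label{incentive}
\sum_{\ell\ge0}\delta^\ell\sum_{i=1}^N
\E\big[\Delta^i_{n+\ell}-\rho^i_{n+\ell}\big]\le
\sum_{\ell\ge1}\delta^\ell K_{n,\ell}.
\end{equation}
The theorem follows from (\ref{incentive}) with $n=1$, once we show that
$K\le B$.

\paragraph{Case (a).}
Let $\Theta=\{0,1\}$. If $p\in\{0,1\}$, the deviator plays $b_n$ forever,
and $K=0$. Otherwise she draws $\theta'$ uniformly from $\{0,1\}$, once and
for all, and sends her messages according to $Q_i(\cdot\mid\theta',\cdot)$.
Put
\[ \alpha_i(h):=\frac{f_i(0,h)+f_i(1,h)}2,\qquad
   \beta_i(h):=\sqrt{f_i(0,h)f_i(1,h)}. \]
Under the deviation, $h$ has probability
$P^i(h\mid\theta):=\alpha_i(h)\prod_{j\ne i}f_j(\theta,h)$ given $\theta$.
In each stage the deviator takes an action that is optimal given the
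messages, under this law. Observe that $\prod_i\alpha_i(h)$ is the
probability of $h$ when \emph{all} players deviate independently. Therefore
\begin{equation}\label{hybrid}
\sum_h\prod_{i=1}^N\alpha_i(h)=1.
\end{equation}

The function $\ub$ is convex, with slopes in $[-1,1]$. So there is a measure
$\mu$ on $(0,1)$, of mass at most $2$, such that
\[ x\mapsto\ub(x)+\int\min\{t(1-x),(1-t)x\}\,\mu(dt) \]
is affine. No deviation changes the law of $\theta$. Hence
$K=\int K(t)\,\mu(dt)$, where
\[ K(t):=\sum_h\sum_{i=1}^N\big(R_i(h)-R(h)\big),\qquad
   R(h):=\min\big\{t(1-p)P(h\mid0),\,(1-t)pP(h\mid1)\big\}, \]
and $R_i$ is defined like $R$, with $P^i$ in place of $P$.

Fix $t$, and set
\[ g_0:=\sqrt{t(1-t)p(1-p)},\qquad g(h):=g_0\prod_j\beta_j(h),\qquad
   d:=g_0-\sum_hg(h), \]
\[ e_i(h):=g_0\big(\alpha_i(h)-\beta_i(h)\big)\prod_{j\ne i}\beta_j(h). \]
Since $\alpha_j\ge\beta_j\ge0$, expanding
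$\prod_j(\beta_j+(\alpha_j-\beta_j))$ gives
$g+\sum_ie_i\le g_0\prod_j\alpha_j$. By (\ref{hybrid}),
\begin{equation}\label{second order}
\sum_h\sum_{i=1}^Ne_i(h)\le d.
\end{equation}

If $g(h)=0$, then $R(h)=0$ and $R_i(h)\le e_i(h)$, because a minimum is at
most a geometric mean. If $g(h)>0$, put
\[ s:=\frac12\ln\frac{(1-t)p}{t(1-p)},\qquad
   z_i:=\frac12\ln\frac{f_i(1,h)}{f_i(0,h)},\qquad
   z:=\sum_iz_i,\qquad S:=s+z. \]
Then
\[ R=ge^{-|S|},\qquad R_i=(g+e_i)e^{-|S-z_i|},\qquad e_i=g(\cosh z_i-1). \]
Let $\psi(S):=\sgn(S)e^{-|S|}$, with $\sgn(0):=1$. The function
$S\mapsto e^{-|S|}-S^2/2$ is concave, so that
$e^{-|S-z_i|}\le e^{-|S|}+\psi(S)z_i+z_i^2/2$. As $gz_i^2/2\le e_i$, we get
\[ R_i-R\le g\,\psi(S)\,z_i+2e_i. \]
The coefficient of $z_i$ is the same for all players. Summing over $i$ and
$h$, and using (\ref{second order}), we obtain a bound in which $N$ no longer
appears:
\begin{equation}\label{key}
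K(t)\le2d+\sum_{h:\,g(h)>0}g\,\psi(S)\,z.
\end{equation}
Now $\psi(S)z\le e^{-|S|}(|S|+|s|)\le\max\{1,|s|\}$, so that
$K(t)\le g_0\max\{2,|s|\}$. Moreover $g_0\le1/4$ and $g_0\le e^{-|s|}$. Hence
$K(t)\le1/2$, and $K\le1$.

\paragraph{Case (b).}
Whenever she has to speak, the deviator draws her message from its
equilibrium law conditional on the past messages only. In each stage $m$ she
plays $b_m$. After a list of messages that is null in equilibrium she behaves
arbitrarily. Let $\bar f_i(h)$ be the product of the probabilities with which
she sends her messages after $h^*$. Since every round has one speaker,
$\prod_i\bar f_i(h)=P(h)$ whenever $P(h)>0$.

Let $\phi(\theta,h):=u(\theta,b(q(h)))\in[0,1]$ and
$L:=P(h\mid\theta)/P(h)$. The deviation replaces $f_i$ by $\bar f_i$ in
(\ref{product}). Rewards are nonnegative, so that
$\varphi_i\ge E[\phi\,\bar f_i/f_i]$. Using $1-x\le-\ln x$,
\[ K\le E\left[\phi\sum_{i=1}^N\Big(1-\frac{\bar f_i}{f_i}\Big)\right]
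   \le E[\phi\ln L]. \]
Let $E'$ be the expectation under which $\theta$ and $h$ are independent,
with the same marginals as under $P$. Since $L\ln L-L+1\ge0$,
\begin{equation}\label{key b}
K\le E'[\phi\,(L\ln L-L+1)]+E'[\phi\,(L-1)]\le E[\ln L]+\big(E[\phi]-E'[\phi]\big).
\end{equation}
By Pinsker's inequality the last term is at most $\sqrt{E[\ln L]/2}$. For
$n=1$ we have $E[\ln L]=I_{1+\ell}\le I$, so that $K\le I+\sqrt{I/2}$.

\subsection{Proof of Theorem \ref{undiscounted}}

Set $J_n:=I_n$ in case (b), and $J_n:=-7\,\E[\sqrt{p_n(1-p_n)}]$ in case
(a). The sequence $(J_n)$ is nondecreasing. Its total increase $J$ is at
most $I$ in case (b), and at most $7/2$ in case (a). We first show that
\begin{equation}\label{local}
K_{n,\ell}\le J_{n+\ell}-J_n+\E\big[\ub(p_{n+\ell})-u(p_n,b_{n+\ell})\big].
\end{equation}
In case (b) this is (\ref{key b}), averaged over $h^*$, together with the
chain rule for mutual information.

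In case (a) we return to (\ref{key}), with $0<p<1$. All sums below are over
those $h$ with $g(h)>0$. We have $ge^{z}=g_0P(h\mid1)$ and
$ge^{-z}=g_0P(h\mid0)$, hence $\sum ge^{\pm z}\le g_0$. It follows that
\[ \Big|\sum gz\Big|\le d,\qquad \sum gz^2\le2d. \]
Say that $h$ \emph{crosses} $t$ if $\sgn(S)\ne\sgn(s)$, that is, if
$\min\{p,q\}<t\le\max\{p,q\}$. The function $\psi-\sgn$ is nonincreasing, so
that
\[ \psi(S)z\le\psi(s)z+2|z|\,\one\{h\text{ crosses }t\}. \]
If $h$ crosses $t$, then $|s|\le|z|$, and
\[ 2g\sinh|z|=\sqrt{\frac{t(1-t)}{p(1-p)}}\;P(h)\,|q-p|
   \le e^{|s|}P(h)|q-p|\le e^{|z|}P(h)|q-p|. \]
Since $|z|\le e^{-|z|}\sinh|z|+z^2$, this gives
$2g|z|\le P(h)|q-p|+2gz^2$. Substituting in (\ref{key}),
\[ K(t)\le7d+E\big[|q-p|\,\one\{g(h)>0,\ h\text{ crosses }t\}\big]. \]
We integrate with respect to $\mu$. For the first term, note that
\[ d=\sqrt{t(1-t)}\,\Big(\sqrt{p(1-p)}-E\big[\sqrt{q(1-q)}\big]\Big),
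   \qquad \int\sqrt{t(1-t)}\,\mu(dt)\le1. \]
For the second, let $\sigma(x):=u(1,b(x))-u(0,b(x))$. This function is
nondecreasing, and it is the right derivative of $\ub$ on $(0,1)$. So the
integral of the second term is at most
\[ E\big[(q-p)(\sigma(q)-\sigma(p))\big]=E\big[(q-p)\sigma(q)\big]
   =E\big[\ub(q)-u(p,b(q))\big]. \]
This proves (\ref{local}).

We now sum (\ref{local}) over time. For $a\in A$, the process
$Z^a_n:=\ub(p_n)-u(p_n,a)$ is a submartingale with values in $[0,1]$, and it
vanishes when $a=b_n$. Let $\eta:=1/(1+(1-\delta)T)$. By (\ref{local}),
$K_{n,\ell}\le\eta+G_{n,\ell}$, where
\[ G_{n,\ell}:=J_{n+\ell}-J_n+\E\big[\ub(p_{n+\ell})-\ub(p_n)\big]
   +\sum_{a\in A}\E\big[(Z^a_n-\eta)^+\,\one\{Z^a_{n+\ell}=0\}\big]\ge0. \]
Let $(Z_j)$ be any submartingale with values in $[0,1]$, and let $x>0$. Then
\[ (Z_{j+1}-x)^+-(Z_j-x)^+\ge\one\{Z_j>x\}(Z_{j+1}-Z_j)
   +x\,\one\{Z_j>x,\ Z_{j+1}=0\}. \]
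Hence $\sum_j\prob(Z_j>x,Z_{j+1}=0)\le1/x$. Integrating over $x\in[\eta,1]$,
\[ \sum_j\E\big[(Z_j-\eta)^+\,\one\{Z_{j+1}=0\}\big]\le\ln(1/\eta). \]
Thus the sum of $G_{n,\ell}$, over all $n$ in a given residue class modulo
$\ell$, is at most $G:=J+1+|A|\ln(1/\eta)$.

Give stage $n\le T$ the weight $\omega_n:=1-\delta+\delta\,\one\{n=1\}$. Then
$\sum_{n\le m}\omega_n\delta^{m-n}=1$ for every $m\le T$, and
$\eta\sum_{n\le T}\omega_n\le1$. Multiply (\ref{incentive}) by $\omega_n$ and
sum over $n\le T$. Since the rents vanish and $\Delta^i_m\ge0$,
\[ \E\left[\sum_{i=1}^N\sum_{m=1}^T\Delta^i_m\right]
   \le\sum_{\ell\ge1}\delta^\ell\Big(1+\big((1-\delta)\ell+1\big)G\Big)
   =(1+2G)H, \]
which is the stated bound.

\subsection{Proof of Proposition \ref{examples}}\label{proof examples}

In all our examples an action consists of a guess, in $\{0,1\}$, and of a
decision to work or to rest. A correct guess yields $1/2$, and resting yields
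an additional $\ep\le1/2$. Rewards are not observed. A player who works and
guesses optimally thus has $\Delta^i_n=\ep$.

Let $L$ be the least integer with $\delta^L\le1/2$, so that
$\delta^L>\delta/2$. Let $\ep_0:=\delta^L/(4(1-\delta^L))\le1/4$. If
$\ep=\ep_0$, working in the first $L$ stages costs
$\delta^L/(4(1-\delta))\ge H/8$. This is exactly the value of guessing
correctly, rather than at random, from stage $L+1$ on.

(i) Let $\theta$ be uniform on $\{0,1\}^N$, and let $\ep=\ep_0$. The players
guess the parity of $\sum_i\theta_i$. Player $i$ observes $\theta_i$ in stage
$L$ if she has worked in each of the first $L$ stages. She observes nothing
else. Let all players work in these stages, and then announce their
coordinates in turn, regardless of earlier messages. A player who does not
complete her work never learns anything about the parity, and her message has
no effect on what she learns. This is therefore an open equilibrium.

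(ii) Let $\theta=(\theta_1,\theta_2)$ be uniform on $\{0,1\}^2$, and let
$\ep=\ep_0/2$. The players guess $\theta_2$. Each of the first $N-1$ players
observes $\theta_1$ in stage $L$ if she has worked in each of the first $L$
stages. Player $N$ observes $\theta_2$ in stage $L$ without working. In that
stage the workers announce $\theta_1$ simultaneously, and player $N$ then
announces $\theta_2$ if and only if they all agree. A worker who does not
complete her work agrees with the others with probability $1/2$. She loses
$\delta^L/(8(1-\delta))$, which is the entire cost of working.

(iii) Remove $\theta_1$ from (ii), take $\ep=\ep_0$, and let player $N$
announce $\theta_2$ if and only if all the others have completed their work.

\subsection{Proof of Proposition \ref{log example}}

Let $\Theta=\{0,1\}$, and take the actions of Section \ref{proof examples},
the guess being about $\theta$. Put
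\[ s:=T^{-1/3},\qquad r:=s^3,\qquad \ep:=Hs/200, \]
and let $L\ge3$ be the least such integer with $\delta^L\le s^5$. Throughout,
$\delta$ is fixed and $s$ is small. There are $\lfloor1/s\rfloor$ workers and
one referee. The prior log-odds of $\theta=1$ equal $s$.

\paragraph{The game.}
Time is divided into phases of $L$ stages. Until the referee announces a
value of $\theta$, the public log-odds at the start of a phase will be
$\pm(k-1)s$, for some integer $k\ge2$ determined by past messages. If $ks>1$,
or once the referee has announced a value, nobody observes anything further.
Otherwise the phase runs as follows. We describe it for the sign $+$. For the
sign $-$, exchange the two values of $\theta$.

In the first stage, workers $1,\ldots,k$ are asked to work. Each of them who
does so observes \emph{high} or \emph{low}. The probability of \emph{high} is
\[ \alpha:=\frac{e^s-1}{e^{ks}-1}\le\frac1k\quad\text{if }\theta=0,
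   \qquad \alpha e^{(k-1)s}\quad\text{if }\theta=1. \]
The log-likelihood ratios of \emph{high} and \emph{low} are $(k-1)s$ and
$-s$. These $k$ workers then report simultaneously. If $j$ of them report
\emph{high}, the public log-odds become $(jk-1)s$. Under truthful reports and
for either value of $\theta$, the probability that $j=0$ is at least
$e^{-ks}(1-1/k)^k\ge1/11$, and the mean of $j^2$ is at most $e+e^2\le11$.

In the second stage the referee observes $\theta$ with probability
$r(k-j)/k$ if $\theta=1$, and with probability $rj/(100k)$ if $\theta=0$. In
the last stage of the phase she has another chance to observe $\theta$. It is
set so that her overall probability of observing $\theta$ during the phase is
$r$, for every $\theta$ and $j$. Thus her silence throughout a phase carries
no information. She speaks in these two stages. There are no other
observations or messages.

Let the workers work exactly when asked and report truthfully, let the
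referee announce $\theta$ exactly when she observes it, and let everyone
guess optimally. All rents are then zero.

\paragraph{This is an equilibrium.}
An informed referee is indifferent among her messages. An uninformed referee
can only lose information by announcing a value. Consider a worker who was
asked to work, and the first phase in which she rests or lies. Whatever she
gains after this phase is at most $s^5/(1-\delta)$, discounted to its first
stage. We show that she loses more within the phase.

Suppose she rests. Disregarding the referee, the other $k-1$ reports leave
her log-odds nonnegative, so that the guess $1$ stays optimal. Had she
worked, she would have switched to $0$ when $j=0$, gaining at least
$\frac1{22}\tanh(s/2)\ge s/50$ in each later stage of the phase. The
referee's messages add between $0$ and $r$ per stage. So she loses at least
$(s/50-r)(\delta+\cdots+\delta^{L-1})-\ep\ge Hs/100$.

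Suppose she works and lies. The $k$ observations leave her log-odds at
distance at least $s$ from zero, and the referee's silence moves them by at
most $2r<s$. So her report matters only through the probability that the
referee corrects a wrong guess. If she saw \emph{high}, she guesses $1$, and
she assigns probability at least $1/9$ to $\theta=0$. Lying then lowers the
probability of a correction by at least $r/(900k)$. If she saw \emph{low},
then with probability at least $1/22$ we have $\theta=1$ and all observations
are \emph{low}, so that she wrongly guesses $0$. Lying then lowers the
probability of a correction by at least $r/(22k)-r/(100k)$. Since $1/k\ge s$,
in both cases she loses at least $\delta^2s^4/1800$.

\paragraph{The amount of experimentation.}
The referee ends the process with probability $r$ in each phase,
independently of $\theta$ and of the observations. We first disregard her.
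Let $X$ be the public belief at the start of a phase minus $1/2$, and let
$X'$ be its next value. This process is a martingale. At log-odds $\lambda$
it equals $\frac12\tanh(\lambda/2)$, so that
$|X|\ge x_0:=\frac12\tanh(s/2)$. In a phase with $ks\le1$ it moves by at
least $2x_0\ge s/3$ with probability at least $1/11$. As its variance is at
most $1/4$, the expected number of such phases is at most $25/s^2$. Hence,
with probability at least $1/2$, we reach $ks>1$ within
$M:=\lceil50/s^2\rceil$ phases. At that point $|X|\ge1/9$.

Let $F(X):=|X|\ln(|X|/x_0)\ge0$. This quantity vanishes initially, and
whenever $j=0$. For $j\ge1$, the concavity of $\tanh$ on $[0,\infty)$ gives
$1\le|X'|/|X|\le(jk-1)/(k-1)\le2j$. Conditional on the past, the martingale
property gives $\E[|X'|\one\{j\ge1\}]\le|X|+x_0$. So in a phase with $ks\le1$,
\[ \E[F(X')]-F(X)\le\E\Big[|X'|\ln\frac{|X'|}{|X|}\,\one\{j\ge1\}\Big]
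   +x_0\ln\frac{|X|}{x_0}\le44|X|+|X|\le12ks. \]
Let $W$ be the number of times that somebody works during the first $M$
phases. Summing over these phases, and using $x_0\le s/4$,
\[ 12s\,\E[W]\ge\frac1{18}\ln\frac4{9s}. \]
With the referee, $\E[W]$ is multiplied by a factor of at least
$(1-r)^M\ge1/2$. Finally $ML\le s^{-3}=T$ for small $s$. The expected amount
of experimentation up to stage $T$ is therefore at least
$\ep\,\E[W]\ge cH\ln T$.

\section{Application}

We now turn to the cut-offs in a specific problem, Wald's test of two simple
hypotheses. There is no discounting here, so a player can always postpone the
research that she intends to keep secret. This lets us dispose of the rents.

The parameter $\theta\in\{0,1\}$ equals $1$ with probability $\pi\in(0,1)$.
Each of $N$ players makes one final guess, and earns $1$ if it is correct, so
that $\ub(p)=\max\{p,1-p\}$. An \emph{experiment} is a pair $(\nu_0,\nu_1)$
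of laws with the same finite support. Given $\theta$, it yields a fresh draw
from $\nu_\theta$ and costs $\kappa\,\KL(\nu_\theta\|\nu_{1-\theta})$, where
$\kappa>0$ and $\KL$ is relative entropy. The player sees only the draw. This
is the expected cost of producing the experiment by watching a Brownian
motion with drift $\theta$, at a price of $\kappa/2$ per unit of time (see
Morris and Strack (2019)).

The players hold one public conversation, with a bounded number of rounds.
Before each round, and once more after the last one, each player may
privately run an experiment of her choice. She maximizes her expected reward
minus her expected costs.

We first recall the solution for a lone statistician. Set
\[ \lambda(p):=\ln\frac p{1-p},\qquad C(p):=\kappa(2p-1)\lambda(p). \]
An experiment that moves the belief from $p$ to a random $q$ costs
$\E[C(q)]-C(p)$ on average. The function $C$ is strictly convex, and $\ub-C$
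attains its maximum $\Phi^*$ exactly at $p^*>1/2$ and $1-p^*$, where
\[ \lambda(p^*)+\sinh\lambda(p^*)=\frac1{2\kappa}. \]
Let ${\cal J}:=[1-p^*,p^*]$. The concave envelope $\Phi$ of $\ub-C$ equals
$\Phi^*$ on ${\cal J}$, and equals $\ub-C$ elsewhere. It is differentiable,
and strictly concave outside ${\cal J}$. The value of the problem is the
convex function $V=C+\Phi$. If $\pi\in{\cal J}$, the statistician samples
until her belief is $p^*$ or $1-p^*$. Otherwise she does not sample. (On this
invariance of the final beliefs, see Caplin, Dean and Leahy (2022).)

\begin{theorem}\label{wald}
Consider any equilibrium, with any number of players, and let $P_\theta$ be
the law of the conversation given $\theta$.

(a) One has
$\pi\,\KL(P_1\|P_0)+(1-\pi)\,\KL(P_0\|P_1)\le1/\kappa$.

(b) Suppose that the players speak in turns. If $\pi\in{\cal J}$, the public
belief never leaves ${\cal J}$. If $\pi\notin{\cal J}$, it never moves. In
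both cases, the joint law of $\theta$ and of any player's final belief and
guess is the same as for the lone statistician.
\end{theorem}

\paragraph{Proof.}
Define $Q_i$ and $f_i$ as in Section \ref{proof main}, starting from the
empty conversation. Let $h$ be the whole conversation and $p$ the final
public belief. Since $f_i(0,h)$ and $f_i(1,h)$ vanish together,
$\ell_i:=\ln(f_i(1,h)/f_i(0,h))$ is a.s.\ finite, and
$\lambda(p)=\lambda(\pi)+\sum_i\ell_i$. Set
$c_i:=\kappa\,\E[(2\theta-1)\ell_i]$.

Let $\Lambda_i$ be the sum of the log-likelihood ratios of the experiments of
player $i$, and let $q^i$ be her final belief. Her expected cost, which is
finite in equilibrium, is $\kappa\,\E[(2\theta-1)\Lambda_i]$. Moreover
$\lambda(q^i)=\lambda(p)-\ell_i+\Lambda_i$. So this cost equals
$\E[C(q^i)-C(p)]+c_i$. Since $\E[q^i\mid h]=p$, her payoff $\gamma^i$ satisfies
\begin{equation}\label{reduction}
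\gamma^i\le\E\big[(\ub-C)(q^i)+C(p)\big]-c_i\le\E[V(p)]-c_i.
\end{equation}

(a) Player $i$ can fabricate her messages as in case (a) of Theorem
\ref{main}, and then proceed as a lone statistician. The proof that $K\le1$
used only that $\ub$ is convex with slopes in $[-1,1]$. So it applies to $V$,
and gives $\sum_i(\E[V(p)]-\gamma^i)\le1$. By (\ref{reduction}),
$\sum_ic_i\le1$, which is the claim.

(b) Consider the following \emph{plain} strategy of player $i$. When it is
her turn after the messages $h$, she runs the experiment
$(Q_i(\cdot\mid0,h),Q_i(\cdot\mid1,h))$ and announces its outcome. After the
conversation she follows the optimal plan of a lone statistician with belief
$p$. This leaves the law of the conversation given $\theta$ unchanged, and
yields exactly $\E[V(p)]-c_i$. Hence the plain strategy is a best reply, and
both inequalities in (\ref{reduction}) are equalities.

From now on $h$ is a partial conversation of positive probability, $p(h)$ is
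the public belief at $h$, and $m$ ranges over the messages of positive
probability after $h$. Write $\nu_\theta(m)$ for the probability of $m$ given
$\theta$ and $h$. Let $w^i_\theta(h)$ be the continuation payoff of player
$i$ under her plain strategy, given $\theta$ and $h$. For a belief $q$, put
$q_1:=q$ and $q_0:=1-q$. The tangent to $C$ at $q$ takes, at the point
$\theta\in\{0,1\}$, the value
\[ C_\theta(q)=\kappa\Big(\ln\frac{q_\theta}{q_{1-\theta}}+1
   -\frac{q_{1-\theta}}{q_\theta}\Big). \]
Set $y^i_\theta(h):=w^i_\theta(h)-C_\theta(p(h))$. We identify the pair
$y^i(h)=(y^i_0(h),y^i_1(h))$ with the affine function that takes these values
at $0$ and $1$. We use three facts.

First, if $h$ is complete, then $y^i(h)$ is the tangent to $\Phi$ at $p(h)$.
Indeed, $w^i(h)$ is then an affine minorant of the differentiable function
$V$, and touches it at $p(h)$.

Second, Bayes' rule gives
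$\sum_m\nu_\theta(m)C_\theta(p(hm))=C_\theta(p(h))+\kappa\,\KL(\nu_\theta\|\nu_{1-\theta})$.
Only the speaker pays for the experiment, so that
\begin{equation}\label{recursion}
y^i_\theta(h)=\sum_m\nu_\theta(m)\,y^i_\theta(hm)
+\kappa\,\KL(\nu_\theta\|\nu_{1-\theta})\,\one\{i\text{ does not speak at }h\}.
\end{equation}

Third, if $i$ speaks at $h$, then $y^i(hm)$ does not depend on $m$. Indeed,
she may change $(\nu_0,\nu_1)$, keeping its support and the rest of her plain
strategy. Her payoff given $h$ is then
\[ \sum_\theta p(h)_\theta\sum_m\nu_\theta(m)
   \Big(w^i_\theta(hm)-\kappa\ln\frac{\nu_\theta(m)}{\nu_{1-\theta}(m)}\Big). \]
At the equilibrium values, its derivative with respect to $\nu_\theta(m)$ is
\[ p(h)_\theta\Big(y^i_\theta(hm)+\kappa\ln\frac{p(h)_\theta}{p(h)_{1-\theta}}\Big). \]
At an interior maximum this derivative is the same for all $m$.

We now prove the following by backward induction on $h$.
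\begin{itemize}
\item If $p(h)\in{\cal J}$, all later public beliefs lie in ${\cal J}$, and
$y^i(h)\ge\Phi^*$ on $[0,1]$ for every $i$.
\item If $p(h)\notin{\cal J}$, all later public beliefs equal $p(h)$, and
$y^i(h)$ is the tangent to $\Phi$ at $p(h)$ for every $i$.
\end{itemize}
For complete $h$ this is the first fact. Let $i$ speak at $h$. If
$p(hm)\in{\cal J}$ for all $m$, then $p(h)\in{\cal J}$, and the claim follows
from (\ref{recursion}). Suppose that $q:=p(hm)\notin{\cal J}$ for some $m$.
By the third fact, $y^i(hm')$ is the tangent to $\Phi$ at $q$ for every $m'$.
Its value at $q$ is $\Phi(q)<\Phi^*$, so that no $p(hm')$ lies in ${\cal J}$.
Distinct points outside ${\cal J}$ have distinct tangents, so that $p(hm')=q$
for all $m'$. Thus $p(h)=q$ and $\nu_0=\nu_1$, and (\ref{recursion})
completes the induction.

Finally, equality in (\ref{reduction}) means that player $i$ guesses
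optimally, and that $\E[(\ub-C)(q^i)\mid h]=\Phi(p(h))$ for every complete
$h$. If $\pi\in{\cal J}$, this forces $q^i\in\{1-p^*,p^*\}$. If
$\pi\notin{\cal J}$, it forces $q^i=\pi$. Together with $\E[q^i]=\pi$, this
determines the joint law of $\theta$, $q^i$ and the guess. \hfill$\Box$

\medskip
Part (b) relies on reports being unverifiable. Suppose instead that two
players run public experiments, one after the other. The second completes
Wald's test at her own expense, so a posterior $q$ is worth
$\max\{p^*,\ub(q)\}$ to the first. This function has a convex kink at $p^*$,
whereas $C$ is smooth. The first player therefore experiments at priors
slightly above $p^*$, where a lone statistician would not.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al-Najjar, N. and Smorodinsky, R. (2000). Pivotal players and the
characterization of influence. \textit{J. Econom. Theory} 92, 318--342.

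Bar-Yossef, Z., Jayram, T.S., Kumar, R. and Sivakumar, D. (2004). An
information statistics approach to data stream and communication complexity.
\textit{J. Comput. System Sci.} 68, 702--732.

Bolton, P. and Harris, C. (1999). Strategic experimentation.
\textit{Econometrica} 67, 349--374.

Bonatti, A. and H\"orner, J. (2011). Collaborating. \textit{Amer. Econ. Rev.}
101, 632--663.

Caplin, A., Dean, M. and Leahy, J. (2022). Rationally inattentive behavior:
characterizing and generalizing Shannon entropy. \textit{J. Polit. Econ.}
130, 1676--1715.

Fudenberg, D., Levine, D. and Pesendorfer, W. (1998). When are nonanonymous
players negligible? \textit{J. Econom. Theory} 79, 46--71.

Gershkov, A. and Szentes, B. (2009). Optimal voting schemes with costly
information acquisition. \textit{J. Econom. Theory} 144, 36--68.

Gossner, O. (2011). Simple bounds on the value of a reputation.
\textit{Econometrica} 79, 1627--1641.

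Grossman, S. and Stiglitz, J. (1980). On the impossibility of informationally
efficient markets. \textit{Amer. Econ. Rev.} 70, 393--408.

Heidhues, P., Rady, S. and Strack, P. (2015). Strategic experimentation with
private payoffs. \textit{J. Econom. Theory} 159, 531--551.

H\"orner, J., Klein, N. and Rady, S. (2022). Overcoming free-riding in bandit
games. \textit{Rev. Econ. Stud.} 89, 1948--1992.

Keller, G., Rady, S. and Cripps, M. (2005). Strategic experimentation with
exponential bandits. \textit{Econometrica} 73, 39--68.

Mammen, E. (1986). The statistical information contained in additional
observations. \textit{Ann. Statist.} 14, 665--678.

Morris, S. and Strack, P. (2019). The Wald problem and the relation of
sequential sampling and ex-ante information costs. Working paper.

Persico, N. (2004). Committee design with endogenous information.
\textit{Rev. Econ. Stud.} 71, 165--191.

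Renault, J., Solan, E. and Vieille, N. (2025). Strategic experimentation with
private payoffs. arXiv:2512.06180.

Rosenberg, D., Solan, E. and Vieille, N. (2009). Informational externalities
and emergence of consensus. \textit{Games Econom. Behav.} 66, 979--994.

Rosenberg, D., Solan, E. and Vieille, N. (2010). On the optimal amount of
experimentation in sequential decision problems. \textit{Statist. Probab.
Lett.} 80, 381--385. arXiv:0907.2002.

\endgroup
\end{document}
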